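\documentclass[12pt,authoryear]{elsarticle}
\journal{}

\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools,geometry}
\usepackage[bookmarksnumbered,colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\leqdef}{\vcentcolon=}

\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{On a question of Lamkin and Tkocz: Diminishing returns for convex functions of sample means of real unimodal random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
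Let $\bar X_n$ be the average of $n$ independent copies of an integrable real random variable $X$, and let $\varphi$ be a continuous convex function such that $\varphi(X)$ is integrable. It is classical that $a_n = \EE[\varphi(\bar X_n)]$ is nonincreasing, and Lamkin and Tkocz [Canad. Math. Bull., 65(2):271--278, 2022] asked for inequalities involving more than two terms. We prove that if $X$ is unimodal, then $\{a_n\}_{n \geq 1}$ is convex for every such $\varphi$. If $X$ has a log-concave density, we prove that the decrements $a_n - a_{n+1}$ are log-convex, and that $\{a_n\}_{n \geq 1}$ is itself log-convex when $\varphi \geq 0$. Both hypotheses are sharp in the standard scales that extend them: the first result fails in the class of $\alpha$-unimodal laws for every $\alpha > 1$, and the second fails in the class of $s$-concave densities for every $s < 0$. The proof in the unimodal case conditions on the level sets of the density and reduces the problem to a differential inequality for sums of uniform random variables.
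\end{abstract}

\begin{keyword}
Convex order, log-concavity, log-convexity, sample mean, total positivity, unimodality
\MSC[2020]{Primary: 60E15; Secondary: 05A20, 26D15, 60G50}
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $\bar X_n$ be the average of $n$ independent copies of an integrable real random variable $X$. For a continuous convex function $\varphi$ with $\EE|\varphi(X)| < \infty$, put $a_n = \EE[\varphi(\bar X_n)]$. This is the risk of the sample mean under a convex loss, and $-a_n$ is the expected utility of a risk-averse agent who holds equal shares of $n$ independent, identically distributed assets. It is classical that $a_{n+1} \leq a_n$; see \citet{MarshallProschan1965} or \citet[Chapter~3]{ShakedShanthikumar2007}. One also expects averaging to have diminishing returns, in the sense that each new observation helps no more than the previous one:
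\begin{equation}\label{eq:diminishing}
a_n - a_{n+1} \leq a_{n-1} - a_n, \qquad n \geq 2.
\end{equation}
For $n = 2$, this holds for every distribution, by the inequality of \citet{Popoviciu1965}. For $n = 3$, it can already fail. If $X \sim \operatorname{Bernoulli}(1/2)$ and $\varphi(x) = |x - 1/2|$, then $a_2 = a_3 = 1/4$ and $a_4 = 3/16$.

\citet{LamkinTkocz2022} asked which inequalities involving more than two terms hold for $\{a_n\}_{n \geq 1}$. They focused on log-convexity, $a_n^2 \leq a_{n-1}a_{n+1}$, which is stronger than \eqref{eq:diminishing} for nonnegative sequences. They established it for positive $X$ and completely monotone $\varphi$, and conjectured it for nonnegative $X$ and $\varphi(x) = x^p$ with $p > 1$. In their concluding remark, they considered the extension to all convex functions and observed that Bernoulli variables rule it out.

The conjecture on powers was proved by \citet{JiaoLi2026} for Gamma laws, and for Poisson laws when $p$ is an integer, and by \citet{Ouimet2026} for Bernoulli laws. \citet{GoncalvesMadridRamos2026} then settled it for all nonnegative laws, by comparing products of block averages in convex order. That comparison applies to $a_n$ through the identity $x^py^p = (xy)^p$, so it is tied to power functions. It does not cover the absolute error $|x - z|$ or the stop-loss function $(x - z)_+$.

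This paper shows that three-term inequalities hold for all convex functions under the two most common shape assumptions on a real distribution. Our main result is that \eqref{eq:diminishing} holds whenever $X$ is unimodal. No symmetry, positivity or smoothness is needed, and $X$ may have an atom at its mode. If $X$ has a log-concave density, we show that the decrements $a_n - a_{n+1}$ are log-convex. It follows that, for these laws, the extension considered by Lamkin and Tkocz is true for every nonnegative convex $\varphi$. Unimodality is the exact threshold for the first result in the scale of $\alpha$-unimodal laws of \citet{OlshenSavage1970}, and log-concavity is the exact threshold for the second in the scale of $s$-concave densities of \citet{Borell1975}. Since our theorems restrict the distribution, they do not contain the theorem of \citet{GoncalvesMadridRamos2026}.

As in \citet{Ouimet2026}, we work with stop-loss functions and use conditioning to obtain a symmetric distribution. The main obstacle is that a sum of independent unimodal variables need not be unimodal. Conditioning on level sets of the density turns the summands into uniform variables on nested intervals, and a sum of uniform variables is both symmetric and unimodal. This yields a family of differential inequalities, indexed by a common point of the intervals, which integrates exactly to the required discrete inequality. In the log-concave case, a formula of \citet{Kac1954} identifies the decrements with the masses of excursions of a random walk, to which we apply the total positivity method of \citet{Karlin1964}. A related phenomenon in continuous time was found by \citet{Kwasnicki2019}: for L\'evy processes with completely monotone jumps, the Laplace transform of the running supremum is completely monotone in time.

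Section~\ref{sec:definitions} introduces the classes of distributions and functions that we use. Section~\ref{sec:results} states the theorems and the two lemmas behind them, and Section~\ref{sec:proofs} contains the proofs.

\section{Definitions and notation}\label{sec:definitions}

We write $\N = \{1,2,\ldots\}$, $x \vee y = \max\{x,y\}$, $x \wedge y = \min\{x,y\}$ and $x_+ = x \vee 0$. The variables $X_1,X_2,\ldots$ are independent copies of $X$, and $S_0 = 0$, $S_n = X_1 + \cdots + X_n$ and $\bar X_n = S_n/n$. The letters $U,U_1,U_2,\ldots$ denote independent uniform random variables on $[0,1]$.

Let $X$ be real and integrable. A function $\varphi$ is \emph{admissible} if it is continuous and convex on an interval that contains $X$ almost surely, and $\EE|\varphi(X)| < \infty$. We then set
\[
a_n(\varphi) \leqdef \EE[\varphi(\bar X_n)], \qquad d_n(\varphi) \leqdef a_n(\varphi) - a_{n+1}(\varphi), \qquad n \in \N.
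\]
Jensen's inequality gives $\varphi(\EE X) \leq a_n(\varphi) \leq a_1(\varphi)$, so these numbers are finite. A sequence $\{c_n\}_{n \geq 1}$ is \emph{convex} if $2c_n \leq c_{n-1} + c_{n+1}$ for all $n \geq 2$. It is \emph{log-convex} if it is nonnegative and $c_n^2 \leq c_{n-1}c_{n+1}$ for all $n \geq 2$.

A real random variable is \emph{unimodal}, with mode $m$, if its law has the form
\begin{equation}\label{eq:unimodal}
w\,\delta_m(\mathrm{d}x) + g(x)\rd x,
\end{equation}
where $w \in [0,1]$, and $g \geq 0$ is nondecreasing on $(-\infty,m)$ and nonincreasing on $(m,\infty)$. For $\alpha > 0$, it is \emph{$\alpha$-unimodal} if it has the law of $m + U^{1/\alpha}Z$ for some $m \in \R$ and some $Z$ independent of $U$. These classes grow with $\alpha$, and $\alpha = 1$ gives the unimodal laws, by Khinchine's theorem. A density $g$ is \emph{log-concave} if $\log g:\R \to [-\infty,\infty)$ is concave. For $s < 0$, it is \emph{$s$-concave} if $g^s:\R \to (0,\infty]$ is convex. These classes shrink as $s$ increases, and log-concavity is the limiting case $s = 0$. We also use Wintner's theorem, which states that a convolution of symmetric unimodal laws is symmetric and unimodal. For all of these facts, see \citet{DharmadhikariJoagDev1988}.

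A kernel $K$ on a product of two subsets of $\R$ is \emph{totally positive of order $r$}, or $\mathrm{TP}_r$, if $\det[K(x_i,y_j)]_{i,j=1}^q \geq 0$ whenever $q \leq r$, $x_1 < \cdots < x_q$ and $y_1 < \cdots < y_q$. By the basic composition formula, if $K$ and $L$ are $\mathrm{TP}_r$, then so is $\int_\R K(x,y)L(y,z)\rd y$, provided that the integrals converge. A density $g$ is a \emph{P\'olya frequency density of order $r$}, or $\mathrm{PF}_r$, if the kernel $g(x - y)$ is $\mathrm{TP}_r$. The $\mathrm{PF}_2$ densities are the log-concave ones; see \citet{Karlin1968}.

Finally, $\HH$ denotes the class of functions $H:\R \to [0,\infty)$ such that
\begin{equation}\label{eq:class.H}
H(tv) \geq tH(v), \qquad v \in \R, \quad t \in [0,1].
\end{equation}
This means that $H(v)/|v|$ is nonincreasing in $|v|$ on each side of the origin. In particular, every $H \in \HH$ is Borel and has at most countably many discontinuities.

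\section{Results}\label{sec:results}

Our main result states that averaging unimodal random variables has diminishing returns under every admissible loss.

\begin{theorem}\label{thm:unimodal}
Let $X$ be an integrable unimodal real random variable. For every admissible function $\varphi$, the sequence $\{a_n(\varphi)\}_{n \geq 1}$ is convex; that is,
\begin{equation}\label{eq:main.convexity}
2\,\EE[\varphi(\bar X_n)] \leq \EE[\varphi(\bar X_{n-1})] + \EE[\varphi(\bar X_{n+1})], \qquad n \geq 2.
\end{equation}
\end{theorem}

Two consequences are immediate under these assumptions. If $N$ is an $\N$-valued random sample size, independent of the observations and with mean $n \in \N$, then $\EE[\varphi(\bar X_N)] \geq \EE[\varphi(\bar X_n)]$. Thus a fixed sample size is optimal in convex order. Also, if each observation costs $c > 0$, then the total cost $a_n(\varphi) + cn$ is minimized at the first $n$ for which $d_n(\varphi) \leq c$.

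For log-concave laws, convexity improves to log-convexity, and this already holds for the decrements.

\begin{theorem}\label{thm:log.concave}
Let $X$ have a log-concave density $g$ on $\R$, and let $\varphi$ be admissible.
\begin{enumerate}
\item[\textup{(a)}] The sequence $\{d_n(\varphi)\}_{n \geq 1}$ is log-convex. If $\varphi(\EE X) \geq 0$, in particular if $\varphi \geq 0$, then also
\begin{equation}\label{eq:main.log.convexity}
a_n(\varphi)^2 \leq a_{n-1}(\varphi)\,a_{n+1}(\varphi), \qquad n \geq 2.
\end{equation}
\item[\textup{(b)}] More generally, if $g$ is $\mathrm{PF}_r$ for some integer $r \geq 2$, then the Hankel matrix $[d_{n+i+j}(\varphi)]_{i,j=0}^{r-1}$ is positive semidefinite for every $n \in \N$. If $\varphi(\EE X) \geq 0$, then so is $[a_{n+i+j}(\varphi)]_{i,j=0}^{r-1}$.
\end{enumerate}
\end{theorem}

Neither hypothesis can be relaxed within the scales of Section~\ref{sec:definitions}, and neither theorem extends to all convex functions in high dimensions.

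\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item[\textup{(a)}] For every $\alpha > 1$, there are a bounded $\alpha$-unimodal random variable $X$ and $z \in \R$ such that $\{\EE[(\bar X_n - z)_+]\}_{n \geq 1}$ is not convex.
\item[\textup{(b)}] For every $s < 0$, there are a bounded random variable $X$ with an $s$-concave density and $z \in \R$ such that $\{\EE[(\bar X_n - z)_+]\}_{n \geq 1}$ is not log-convex.
\item[\textup{(c)}] If $X$ is uniform on $[0,1]^D$ and $\varphi(x) = \max_i x_i$, then $\{\EE[\varphi(\bar X_n)]\}_{n \geq 1}$ is not convex when $D$ is large enough.
\end{enumerate}
\end{proposition}

The laws in (b) are unimodal, so convexity cannot be replaced by log-convexity in Theorem~\ref{thm:unimodal}. In contrast with (c), powers of the Euclidean norm $\|\cdot\|$ behave well in every dimension.

\begin{corollary}\label{cor:vectors}
Let $p \geq 1$, and let $X$ be a random vector in $\R^D$ with $\EE(\|X\|^p) < \infty$. If $\langle X,\theta\rangle$ is unimodal for every $\theta \in \R^D$, then $\{\EE(\|\bar X_n\|^p)\}_{n \geq 1}$ is convex. If $X$ has a log-concave density, then this sequence is log-convex.
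\end{corollary}

The main step toward Theorem~\ref{thm:unimodal} is the following monotonicity property of random walks with unimodal steps. It requires no moment assumption.

\begin{lemma}\label{lem:monotone}
Let $X$ be a unimodal real random variable, and let $H \in \HH$. Then, with values in $[0,\infty]$,
\begin{equation}\label{eq:monotone}
\frac{\EE[H(S_{n+1})]}{n+1} \leq \frac{\EE[H(S_n)]}{n}, \qquad n \in \N.
\end{equation}
\end{lemma}

For example, $\PP(S_n \in I)/n$ is nonincreasing for every interval $I$ that contains $0$, wherever the mode of $X$ lies. The second lemma gives two formulas for the decrements of a stop-loss function, one for each theorem.

\begin{lemma}\label{lem:decrement}
Let $X$ be an integrable real random variable, and put
\[
e_n \leqdef \EE[(\bar X_n)_+] - \EE[(\bar X_{n+1})_+], \qquad
H_X(v) \leqdef
\begin{cases}
v\,\PP(X \leq -v), & v > 0,\\
|v|\,\PP(X > |v|), & v \leq 0.
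\end{cases}
\]
Then $H_X \in \HH$ and, for every $n \in \N$,
\begin{align}
e_n &= \frac{\EE[H_X(S_n)]}{n}, \label{eq:decrement.H}\\
e_n &= \int_0^\infty \PP(x + S_1 \leq 0,\ \ldots,\ x + S_n \leq 0,\ x + S_{n+1} > 0)\rd x. \label{eq:decrement.excursion}
\end{align}
\end{lemma}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:monotone}}

We first prove an inequality for sums of uniform variables that involves $H'$. We then integrate it to obtain a leave-one-out inequality, and finally pass to unimodal laws by conditioning.

\medskip
\noindent\emph{Step 1: Sums of uniform variables.}
Let $k \geq 1$, and let $Y_1,\ldots,Y_k$ be independent and uniform on nondegenerate compact intervals that have a common point $\xi$. Put $W = Y_1 + \cdots + Y_k$. Let $H \in \HH$ be Lipschitz, and let $H'$ be a bounded Borel version of its derivative. We claim that, for every $x \in \R$,
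\begin{equation}\label{eq:uniform}
\begin{aligned}
\sum_{j=1}^k \EE[H(W - Y_j - x)]
&\geq (k-1)\,\EE[H(W - x - \xi)] \\
&\quad - \{x - (k-1)\xi\}\,\EE[H'(W - x - \xi)].
\end{aligned}
\end{equation}

Replacing each $Y_j$ by $Y_j - \xi$, $x$ by $x - (k-1)\xi$, and $\xi$ by $0$ leaves both sides unchanged. We may therefore assume that $\xi = 0$. Both sides are linear in the joint law of the $Y_j$. After conditioning on their signs, we may also assume that $Y_j = z_jU_j$ for some nonzero real numbers $z_1,\ldots,z_k$.

For every Lipschitz function $h$,
\begin{equation}\label{eq:by.parts}
\EE[h(Y_j) + (Y_j - z_j)h'(Y_j)] = \frac{1}{z_j}\int_0^{z_j} \frac{\mathrm{d}}{\mathrm{d}y}\{(y - z_j)h(y)\}\rd y = h(0).
\end{equation}
Set
\[
V = W - x, \qquad z = z_1 + \cdots + z_k, \qquad b = \EE(V) = \frac{z}{2} - x.
\]
Apply \eqref{eq:by.parts}, conditionally on the variables $Y_i$ with $i \neq j$, to $h(y) = H(y + \sum_{i \neq j}Y_i - x)$. Summing over $j$ gives
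\[
\sum_{j=1}^k \EE[H(W - Y_j - x)] = \EE[kH(V) + (W - z)H'(V)],
\]
which is a form of the spline recurrence of \citet{deBoorHollig1982}. Since $W - z + x = V - 2b$, the left-hand side of \eqref{eq:uniform} minus the right-hand side equals
\begin{equation}\label{eq:difference}
\EE[H(V) + (V - 2b)H'(V)].
\end{equation}

Each $Y_j$ is symmetric and unimodal about $z_j/2$. By Wintner's theorem, the bounded variable $V$ has a density that is symmetric and unimodal about $b$. Its law is therefore a mixture of uniform laws on intervals $[v_1,v_2]$ with $v_1 < v_2$ and $v_1 + v_2 = 2b$. For each such interval,
\begin{equation}\label{eq:secant}
\int_{v_1}^{v_2}\{H(v) + (v - 2b)H'(v)\}\rd v = \Big[(v - 2b)H(v)\Big]_{v_1}^{v_2} = v_2H(v_1) - v_1H(v_2).
\end{equation}
The right-hand side is nonnegative. If $v_1 \leq 0 \leq v_2$, this follows from $H \geq 0$. If $0 < v_1 < v_2$, it follows from \eqref{eq:class.H} with $v = v_2$ and $t = v_1/v_2$. If $v_1 < v_2 < 0$, it follows from \eqref{eq:class.H} with $v = v_1$ and $t = v_2/v_1$. Hence \eqref{eq:difference} is nonnegative, which proves \eqref{eq:uniform}.

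\medskip
\noindent\emph{Step 2: A leave-one-out inequality.}
Let $k,\ell \geq 0$ be integers with $k + \ell \geq 2$, and let $r_1,\ldots,r_\ell \geq 0$. Let $Y_1,\ldots,Y_k$ be independent and uniform on nondegenerate compact intervals, each of which contains all the points $0,-r_1,\ldots,-r_\ell$. Put $Y_{k+i} = -r_i$ for $1 \leq i \leq \ell$, and $T = Y_1 + \cdots + Y_{k+\ell}$. We claim that, for every $H \in \HH$,
\begin{equation}\label{eq:leave.one.out}
\sum_{j=1}^{k+\ell}\EE[H(T - Y_j)] \geq (k + \ell - 1)\,\EE[H(T)].
\end{equation}
Write $W = Y_1 + \cdots + Y_k$ and $x = r_1 + \cdots + r_\ell$, so that $T = W - x$.

Suppose first that $k = 0$. If $x = 0$, then \eqref{eq:leave.one.out} reads $\ell H(0) \geq (\ell - 1)H(0)$. If $x > 0$, then $T - Y_j = (1 - r_j/x)T$. The factors $1 - r_j/x$ lie in $[0,1]$ and sum to $\ell - 1$, so \eqref{eq:leave.one.out} follows from \eqref{eq:class.H}.

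From now on, let $k \geq 1$. We may assume that $H$ is Lipschitz. Indeed, for $M \in \N$, the function
\[
H_M(v) = \inf_{y \in \R}\{H(y) + M|v - y|\}
\]
is Lipschitz and satisfies $0 \leq H_M \leq H$. It belongs to $\HH$ because, for $t \in (0,1]$,
\[
H_M(tv) = \inf_{y \in \R}\{H(ty) + Mt|v - y|\} \geq tH_M(v).
\]
As $M \to \infty$, $H_M$ increases to $H$ at every continuity point of $H$, and hence outside a countable set. Since $T$ has a density, $\EE[H_M(T)]$ increases to $\EE[H(T)]$. Using $H_M \leq H$ on the left-hand side, we see that \eqref{eq:leave.one.out} for all the functions $H_M$ implies \eqref{eq:leave.one.out} for $H$.

Define
\[
A = \sum_{j=1}^k \EE[H(W - Y_j - x)], \qquad F(t) = \EE[H(W - x + t)], \quad t \in \R.
\]
With this notation, \eqref{eq:leave.one.out} becomes
\begin{equation}\label{eq:target}
\sum_{i=1}^\ell\{F(r_i) - F(0)\} \geq (k-1)F(0) - A.
\end{equation}
If $x = 0$, then the left-hand side vanishes, and \eqref{eq:target} is \eqref{eq:uniform} with $\xi = x = 0$. Suppose that $x > 0$, and put $r_* = \max_i r_i$. Since $W$ has a density and $H$ is Lipschitz, dominated convergence shows that $F$ is differentiable everywhere, with $F'(t) = \EE[H'(W - x + t)]$.

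For every $t \in [0,r_*]$, the point $-t$ belongs to all of the $k$ intervals. We can thus apply \eqref{eq:uniform} with $\xi = -t$. Its left-hand side does not depend on $\xi$, so
\[
A \geq (k-1)F(t) - \{x + (k-1)t\}F'(t), \qquad 0 \leq t \leq r_*.
\]
Equivalently,
\begin{equation}\label{eq:differential}
F'(t) \geq R(t) \leqdef \frac{(k-1)F(t) - A}{x + (k-1)t}, \qquad 0 \leq t \leq r_*.
\end{equation}
Differentiating $R$ and using \eqref{eq:differential}, we obtain
\[
R'(t) = \frac{(k-1)\{F'(t) - R(t)\}}{x + (k-1)t} \geq 0, \qquad 0 \leq t \leq r_*.
\]
Hence $F'(t) \geq R(t) \geq R(0)$ on $[0,r_*]$, and therefore
\[
\sum_{i=1}^\ell\{F(r_i) - F(0)\} \geq \sum_{i=1}^\ell r_iR(0) = xR(0) = (k-1)F(0) - A.
\]
This is \eqref{eq:target}, so \eqref{eq:leave.one.out} is proved.

\medskip
\noindent\emph{Step 3: Conditioning on level sets.}
Write the law of $X$ as in \eqref{eq:unimodal}. The class $\HH$ is invariant under the reflection $v \mapsto -v$, so we may assume that $m \leq 0$. For $t \in (0,\infty)$, let $I_t$ be the closure of $\{m\} \cup \{x \in \R : g(x) > t\}$, and let $I_\infty = \{m\}$. These sets are nested compact intervals, and each of them contains $m$. Moreover,
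\[
\int_B g(x)\rd x = \int_0^\infty |B \cap I_t|\rd t
\]
for every Borel set $B$, where $|\cdot|$ denotes Lebesgue measure. Consequently, $X$ can be generated in two stages. First draw $L \in (0,\infty]$ from the probability measure $|I_t|\rd t + w\,\delta_\infty(\mathrm{d}t)$. Then draw $X$ uniformly from $I_L$, with $X = m$ if $I_L = \{m\}$.

Let $(L_j,X_j)$, $1 \leq j \leq n+1$, be independent copies of $(L,X)$, and condition on $L_1,\ldots,L_{n+1}$. Call the interval $I_{L_j}$ \emph{long} if it is nondegenerate and contains $0$, and \emph{short} otherwise. A short interval contains $m \leq 0$, and it either equals $\{m\}$ or does not contain $0$. It is therefore a subset of $(-\infty,0]$. A long interval cannot be a subset of a short one. Since the intervals are nested, every short interval is a subset of every long interval.

Now condition also on the variables $X_j$ whose intervals are short. These become nonpositive constants that lie in every long interval. The remaining variables are still independent and uniform on their long intervals. This is the setting of Step~2, with $k + \ell = n + 1$. Averaging \eqref{eq:leave.one.out} over the conditioning gives
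\[
(n+1)\,\EE[H(S_n)] = \sum_{j=1}^{n+1}\EE[H(S_{n+1} - X_j)] \geq n\,\EE[H(S_{n+1})],
\]
which is \eqref{eq:monotone}.

\subsection{Proof of Lemma~\ref{lem:decrement}}

On each side of the origin, $H_X(v)/|v|$ is a tail probability that is nonincreasing in $|v|$. Thus $H_X \in \HH$. By exchangeability, $\EE[X_i\ind_{\{S_{n+1} > 0\}}]$ has the same value for all $i \leq n+1$. It follows that
\[
\EE[(\bar X_{n+1})_+] = \frac{\EE[S_{n+1}\ind_{\{S_{n+1} > 0\}}]}{n+1} = \frac{\EE[S_n\ind_{\{S_{n+1} > 0\}}]}{n},
\]
and hence
\[
n\,e_n = \EE\big[S_n\big(\ind_{\{S_n > 0\}} - \ind_{\{S_n + X_{n+1} > 0\}}\big)\big].
\]
Given $S_n = v$, the variable inside the last expectation has mean $H_X(v)$. This proves \eqref{eq:decrement.H}.

For \eqref{eq:decrement.excursion}, put $M_n = \max\{S_0,\ldots,S_n\}$. The formula of \citet{Kac1954}, see also \citet{Spitzer1956}, states that $\EE(M_n) = \sum_{j=1}^n \EE[(S_j)_+]/j$ for every random walk with integrable steps. Therefore,
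\[
e_n = 2\,\EE(M_n) - \EE(M_{n-1}) - \EE(M_{n+1}).
\]
Let $C = \max\{S_1,\ldots,S_n\}$. Then $M_n = C \vee 0$ and $M_{n+1} = C \vee 0 \vee S_{n+1}$. Separating the first step of the walk also gives
\[
\EE(C) = \EE(X) + \EE(M_{n-1}), \qquad \EE(C \vee S_{n+1}) = \EE(X) + \EE(M_n).
\]
Consequently,
\begin{align*}
e_n
&= \EE[(C \vee 0) + (C \vee S_{n+1}) - (C \vee 0 \vee S_{n+1}) - C] \\
&= \EE[(C \vee 0) \wedge (C \vee S_{n+1}) - C]
= \EE[\{(0 \wedge S_{n+1}) - C\}_+].
\end{align*}
The variable in the last expectation is the length of the set of $x > 0$ such that $x + C \leq 0 < x + S_{n+1}$. Tonelli's theorem now gives \eqref{eq:decrement.excursion}.

\subsection{Proof of Theorem~\ref{thm:unimodal}}

Lemma~\ref{lem:monotone} with $H = H_X$, together with \eqref{eq:decrement.H}, shows that $e_{n+1} \leq e_n$ for every $n \in \N$. This is \eqref{eq:main.convexity} for $\varphi(x) = x_+$. Since $X - z$ is unimodal for every $z \in \R$, the same inequality holds for $\varphi(x) = (x - z)_+$. Affine functions give constant sequences. Hence \eqref{eq:main.convexity} holds for every function of the form
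\begin{equation}\label{eq:piecewise.affine}
\varphi(x) = \beta_0 + \beta_1x + \sum_{i=1}^q \lambda_i(x - z_i)_+, \qquad \lambda_1,\ldots,\lambda_q \geq 0.
\end{equation}

On its interval of definition, an admissible function $\varphi$ is the supremum of countably many affine functions. The maximum $\varphi_M$ of the first $M$ of them has the form \eqref{eq:piecewise.affine}. Since $\varphi_1(\bar X_n)$ is integrable, monotone convergence gives
\begin{equation}\label{eq:approximation}
\lim_{M \to \infty}a_n(\varphi_M) = a_n(\varphi), \qquad n \in \N.
\end{equation}
Passing to the limit proves \eqref{eq:main.convexity} for $\varphi$.

\subsection{Proof of Theorem~\ref{thm:log.concave}}

Part (a) is the case $r = 2$ of part (b), so assume that $g$ is $\mathrm{PF}_r$. Note that $X$ is integrable, because a log-concave density has exponential tails. We first show that the kernel $(i,j) \mapsto e_{i+j-1}$ is $\mathrm{TP}_r$ on $\N \times \N$. The induction below follows the treatment of first-passage probabilities by \citet{Karlin1964}.

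In terms of the variables $y_i = -(x + S_i)$, formula \eqref{eq:decrement.excursion} reads
\begin{equation}\label{eq:path.integral}
e_n = \int_{\{y_0 < 0,\ y_1,\ldots,y_n \geq 0,\ y_{n+1} < 0\}} \ \prod_{i=0}^n g(y_i - y_{i+1})\rd y_0 \cdots \mathrm{d}y_{n+1}.
\end{equation}
Define functions with values in $[0,1]$ by $u_0 = v_0 = \ind_{(-\infty,0)}$ and
\begin{equation}\label{eq:recursion}
\begin{aligned}
u_{i+1}(y) &= \ind_{[0,\infty)}(y)\int_\R u_i(x)g(x - y)\rd x, \\
v_{i+1}(y) &= \ind_{[0,\infty)}(y)\int_\R v_i(x)g(y - x)\rd x, \qquad i \geq 0.
\end{aligned}
\end{equation}
Take $n = i + j - 1$ in \eqref{eq:path.integral}, and integrate first over all the variables other than $y_i$. This gives
\begin{equation}\label{eq:factorization}
e_{i+j-1} = \int_\R u_i(y)v_j(y)\rd y, \qquad i,j \in \N.
\end{equation}

We prove by induction on $N \geq 0$ that $(i,y) \mapsto u_i(y)$ is $\mathrm{TP}_r$ on $\{0,\ldots,N\} \times \R$. For $N = 0$, this only says that $u_0 \geq 0$. Suppose that it holds for some $N$. By \eqref{eq:recursion} and the composition formula, the kernel is $\mathrm{TP}_r$ on $\{1,\ldots,N+1\} \times \R$, since multiplying columns by nonnegative numbers preserves total positivity. It remains to consider a minor with rows $0 = i_1 < \cdots < i_q \leq N+1$ and columns $y_1 < \cdots < y_q$, where $2 \leq q \leq r$. Every column with $y_j < 0$ equals $(1,0,\ldots,0)^\top$. If $y_2 < 0$, then two columns coincide and the minor vanishes. If $y_1 \geq 0$, then the first row is zero and the minor vanishes again. If $y_1 < 0 \leq y_2$, then it equals the minor with rows $i_2,\ldots,i_q$ and columns $y_2,\ldots,y_q$, which is nonnegative. This completes the induction.

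The same argument applies to $(j,y) \mapsto v_j(y)$, because the transposed kernel $g(y - x)$ is also $\mathrm{TP}_r$. By \eqref{eq:factorization} and the composition formula, $(i,j) \mapsto e_{i+j-1}$ is $\mathrm{TP}_r$.

Fix $n \in \N$. The matrix $[e_{n+i+j}]_{i,j=0}^{r-1}$ is the submatrix of this kernel with rows $1,\ldots,r$ and columns $n,\ldots,n+r-1$. It is symmetric and all its principal minors are nonnegative, so it is positive semidefinite. Translates of $g$ are $\mathrm{PF}_r$ as well. Hence $[d_{n+i+j}(\varphi)]_{i,j=0}^{r-1}$ is positive semidefinite for $\varphi(x) = (x - z)_+$ and every $z \in \R$. Positive semidefinite matrices form a closed convex cone, so the conclusion extends to the functions \eqref{eq:piecewise.affine} and then, by \eqref{eq:approximation}, to every admissible $\varphi$.

Finally, $a_n(\varphi)$ decreases to a limit $a_\infty \geq \varphi(\EE X)$, and
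\[
a_{n+i+j}(\varphi) = a_\infty + \sum_{l=n}^\infty d_{l+i+j}(\varphi).
\]
If $\varphi(\EE X) \geq 0$, this expresses $[a_{n+i+j}(\varphi)]_{i,j=0}^{r-1}$ as a convergent sum of positive semidefinite matrices, which finishes the proof.

\subsection{Proof of Proposition~\ref{prop:sharp}}

(a) Let $X = U^{1/\alpha}B$, where $B \sim \operatorname{Bernoulli}(\varepsilon)$ is independent of $U$. Let $\varphi(x) = (x - 1/N)_+$ for an integer $N \geq 2$, and put
\[
V = U_1^{1/\alpha} + U_2^{1/\alpha}, \qquad Q(t) = \EE[(V - t)_+].
\]
If $n \geq N$, then $S_n > n/N$ requires at least two nonzero summands. Hence, for fixed $n \geq N$ and $\varepsilon \to 0$,
\begin{equation}\label{eq:two.jumps}
a_n(\varphi) = \frac{1}{n}\,\EE\left[\left(S_n - \frac{n}{N}\right)_+\right] = \frac{\varepsilon^2}{2}(n-1)\,Q\left(\frac{n}{N}\right) + O(\varepsilon^3).
\end{equation}
The second difference of $(n-1)Q(n/N)$ over $n = N,N+1,N+2$ is
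\[
\Delta_N = N\left\{Q(1) - 2Q\left(1 + \frac{1}{N}\right) + Q\left(1 + \frac{2}{N}\right)\right\} + Q\left(1 + \frac{2}{N}\right) - Q(1).
\]
The density of $V$ is continuous, since it is a convolution of two bounded densities. Thus $Q$ is twice continuously differentiable, and $N\Delta_N \to Q''(1) + 2Q'(1)$ as $N \to \infty$. By scaling, $\PP(V \leq t) = \gamma t^{2\alpha}$ for $t \in [0,1]$, where $\gamma = \PP(V \leq 1)$. It follows that $Q'(1) = \gamma - 1$ and $Q''(1) = 2\alpha\gamma$. Since $\alpha > 1$,
\[
\gamma = \EE[(1 - U^{1/\alpha})^\alpha] < \EE[1 - U^{1/\alpha}] = \frac{1}{\alpha + 1}.
\]
Therefore $Q''(1) + 2Q'(1) = 2\{(\alpha + 1)\gamma - 1\} < 0$. Fix $N$ such that $\Delta_N < 0$. By \eqref{eq:two.jumps}, we have $a_N(\varphi) - 2a_{N+1}(\varphi) + a_{N+2}(\varphi) < 0$ for all small $\varepsilon > 0$.

\medskip
(b) Put $\beta = \max\{4,1/|s|\}$, and let $X$ have the density $g(x) = C_L(1 + x)^{-\beta}\ind_{[0,L]}(x)$, where $L \geq 1$. This density is $s$-concave because $\beta|s| \geq 1$. As $L \to \infty$, the constant $C_L$ tends to $\beta - 1$, and $\EE(X^2)$ remains bounded. Let $\varphi(x) = (x - L/3)_+$. For some $c > 0$ that does not depend on $L$,
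\[
a_1(\varphi) \leq L\,\PP(X > L/3) = O(L^{2-\beta}), \qquad
a_2(\varphi) \geq \frac{L}{12}\,\PP(X > 5L/6) \geq cL^{2-\beta}.
\]
If $S_3 > L$, then one of the three summands exceeds $L/3$. Therefore,
\begin{align*}
a_3(\varphi)
&= \frac{1}{3}\,\EE[(S_3 - L)_+] \leq \EE[(S_3 - L)_+\ind_{\{X_1 > L/3\}}] \\
&\leq C_L\left(\frac{L}{3}\right)^{-\beta}\EE\left[\int_{-\infty}^L (x + X_2 + X_3 - L)_+\rd x\right] \\
&= \frac{C_L}{2}\left(\frac{L}{3}\right)^{-\beta}\EE[(X_2 + X_3)^2] = O(L^{-\beta}).
\end{align*}
Thus $a_1(\varphi)a_3(\varphi)/a_2(\varphi)^2 = O(L^{-2})$, and log-convexity fails for large $L$.

\medskip
(c) Let $\bar U_n = (U_1 + \cdots + U_n)/n$. The coordinates of $\bar X_n$ are independent copies of $\bar U_n$, which has the same law as $1 - \bar U_n$. Hence
\[
\eta_n \leqdef 1 - \EE[\varphi(\bar X_n)] = \int_0^1\{1 - \PP(\bar U_n \leq t)\}^D\rd t.
\]
For $t \in [0,1]$, we have $t^n \leq \PP(\bar U_n \leq t) \leq (nt)^n$. It follows that
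\[
\eta_2 \leq \int_0^\infty e^{-Dt^2}\rd t \leq D^{-1/2}, \qquad
\eta_3 \geq \int_0^{D^{-1/3}/3}(1 - 27Dt^3)\rd t = \frac{D^{-1/3}}{4}.
\]
The second difference of $\EE[\varphi(\bar X_n)]$ over $n = 1,2,3$ equals $2\eta_2 - \eta_1 - \eta_3$, which is negative for large $D$.

\subsection{Proof of Corollary~\ref{cor:vectors}}

Let $\sigma$ be the uniform probability measure on the unit sphere of $\R^D$. By rotation invariance, there is a constant $c > 0$ such that $\|x\|^p = c\int|\langle x,\theta\rangle|^p\,\sigma(\mathrm{d}\theta)$ for all $x \in \R^D$. Hence
\[
\EE(\|\bar X_n\|^p) = c\int \EE\big(|\langle \bar X_n,\theta\rangle|^p\big)\,\sigma(\mathrm{d}\theta).
\]
Under the first assumption, Theorem~\ref{thm:unimodal}, applied to $\langle X,\theta\rangle$ and $\varphi(x) = |x|^p$, shows that the integrand is convex in $n$. So is the integral. Under the second assumption, each $\langle X,\theta\rangle$ has a log-concave density, by the theorem of \citet{Prekopa1973} on marginals. The integrand is then log-convex in $n$ by Theorem~\ref{thm:log.concave}, and so is the integral, by the Cauchy--Schwarz inequality.

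\begin{thebibliography}{99}

\bibitem[Borell(1975)]{Borell1975}
C.~Borell. Convex set functions in $d$-space. \emph{Period. Math. Hungar.}, 6:111--136, 1975.

\bibitem[de~Boor and H\"ollig(1982)]{deBoorHollig1982}
C.~de~Boor and K.~H\"ollig. Recurrence relations for multivariate $B$-splines. \emph{Proc. Amer. Math. Soc.}, 85:397--400, 1982.

\bibitem[Dharmadhikari and Joag-Dev(1988)]{DharmadhikariJoagDev1988}
S.~Dharmadhikari and K.~Joag-Dev. \emph{Unimodality, Convexity, and Applications}. Academic Press, Boston, 1988.

\bibitem[Gon\c{c}alves et~al.(2026)]{GoncalvesMadridRamos2026}
F.~Gon\c{c}alves, J.~Madrid, and A.~P. Ramos. Convex order, log-convexity and moments of averages of random variables. arXiv:2608.00813, 2026.

\bibitem[Jiao and Li(2026)]{JiaoLi2026}
Y.~Jiao and Y.~Li. Log-convexity of moments of averages of i.i.d.\ Gamma and Poisson random variables. \emph{Statist. Probab. Lett.}, 231:110620, 2026.

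\bibitem[Kac(1954)]{Kac1954}
M.~Kac. Toeplitz matrices, translation kernels and a related problem in probability theory. \emph{Duke Math. J.}, 21:501--509, 1954.

\bibitem[Karlin(1964)]{Karlin1964}
S.~Karlin. Total positivity, absorption probabilities and applications. \emph{Trans. Amer. Math. Soc.}, 111:33--107, 1964.

\bibitem[Karlin(1968)]{Karlin1968}
S.~Karlin. \emph{Total Positivity, Vol.~I}. Stanford University Press, Stanford, 1968.

\bibitem[Kwa\'snicki(2019)]{Kwasnicki2019}
M.~Kwa\'snicki. Fluctuation theory for L\'evy processes with completely monotone jumps. \emph{Electron. J. Probab.}, 24(40):1--40, 2019.

\bibitem[Lamkin and Tkocz(2022)]{LamkinTkocz2022}
P.~Lamkin and T.~Tkocz. Log-concavity and log-convexity of moments of averages of i.i.d.\ random variables. \emph{Canad. Math. Bull.}, 65(2):271--278, 2022.

\bibitem[Marshall and Proschan(1965)]{MarshallProschan1965}
A.~W. Marshall and F.~Proschan. An inequality for convex functions involving majorization. \emph{J. Math. Anal. Appl.}, 12:87--90, 1965.

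\bibitem[Olshen and Savage(1970)]{OlshenSavage1970}
R.~A. Olshen and L.~J. Savage. A generalized unimodality. \emph{J. Appl. Probab.}, 7:21--34, 1970.

\bibitem[Ouimet(2026)]{Ouimet2026}
F.~Ouimet. On a conjecture of Lamkin and Tkocz: Log-convexity of moments of Bernoulli sample means. arXiv:2607.10545, 2026.

\bibitem[Popoviciu(1965)]{Popoviciu1965}
T.~Popoviciu. Sur certaines in\'egalit\'es qui caract\'erisent les fonctions convexes. \emph{An. \c{S}tiin\c{t}. Univ. Al. I. Cuza Ia\c{s}i Sec\c{t}. I a Mat.}, 11B:155--164, 1965.

\bibitem[Pr\'ekopa(1973)]{Prekopa1973}
A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34:335--343, 1973.

\bibitem[Shaked and Shanthikumar(2007)]{ShakedShanthikumar2007}
M.~Shaked and J.~G. Shanthikumar. \emph{Stochastic Orders}. Springer, New York, 2007.

\bibitem[Spitzer(1956)]{Spitzer1956}
F.~Spitzer. A combinatorial lemma and its application to probability theory. \emph{Trans. Amer. Math. Soc.}, 82:323--339, 1956.

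\end{thebibliography}

\end{document}
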